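# Worst-Case Last-Iterate Rates for Auxiliary Problem Algorithms: The Exponent Decays Exponentially with the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cohen's auxiliary problem algorithm (mirror descent) converges on solvable variational inequalities with a strongly-f-monotone (co-coercive) map. With a quadratic auxiliary function, its $N$th step has length $O(N^{-1/2})$ in every dimension. We study the worst case over all such problems in $\mathbb R^n$ and all auxiliary functions with condition number at most a fixed $\kappa>1$, for a fixed admissible step size. We prove that the best exponent that can replace $1/2$ is $e^{-\Theta(n)}$.

The lower bound uses unconstrained linear problems and auxiliary functions whose Hessians are arbitrarily close to the identity. It limits the exponent to $1/3$ in dimension four, and it keeps the $N$th step bounded away from zero in dimension $O(\log\log N)$. A corresponding lower bound holds for the residual of the mirror-prox method on skew-symmetric linear problems.

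**Subject Classification:** Programming, Nonlinear, Theory: Rates of Convergence for Variational Inequalities.

## 1 Introduction

Given a closed convex set $K\subseteq\mathbb R^n$ and a map $f:K\to\mathbb R^n$, the variational inequality problem asks for a point $x^{opt}\in K$ with

$$f(x^{opt})^t(z-x^{opt})\ge0\quad\forall z\in K.\tag{1}$$

Cohen's auxiliary problem algorithm [6] chooses a strongly convex function $h$ and a step size $\rho$. From $x^k\in K$ it moves to the point $x^{k+1}\in K$ satisfying

$$[\rho f(x^k)+\nabla h(x^{k+1})-\nabla h(x^k)]^t(z-x^{k+1})\ge0\quad\forall z\in K.\tag{2}$$

Zhu and Marcotte [14] proved that this algorithm converges when $f$ is strongly-f-monotone. Magnanti and Perakis [11] list it among the applications of their orthogonality theorem. Opial's theorem requires a nonexpansive algorithm map. The orthogonality theorem asks instead that $f(x^k)^t(x^k-x^{opt})\to0$ along a subsequence, and that a potential centered at each solution never increase. For (2), the potential is the Bregman distance of $h$.

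Nonexpansiveness also gives a rate. For quadratic $h$, it makes the steps decrease in a fixed norm, so the last step is $O(N^{-1/2})$ (see [3], [9]). The Euclidean extragradient method has the same rate on monotone Lipschitz problems ([8], [9], [5]).

Less is known for other auxiliary functions. Azizian et al. [1] relate local rates of optimistic mirror descent to the degeneracy of $h$ at the solution. The closest published lower bound that we know is due to Cai et al. [4]. They show that optimistic multiplicative weights and related methods have no uniform last-iterate rate, using games whose solutions lie near the boundary of a simplex. Neither phenomenon concerns an unconstrained problem with a well-conditioned $h$.

*How much of the rate survives when we pass from Opial's hypotheses to those of the orthogonality theorem?* For algorithm (2), we show that a polynomial rate survives, but that its worst-case exponent is exponentially small in $n$.

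Section 2 states this result. Section 3 proves the lower bound and extends it to fixed auxiliary functions and to mirror-prox. Section 4 proves the upper bound.

## 2 The Rate Theorem

All vector norms are Euclidean. Fix $\kappa>1$ and $0<\theta<1$. We impose three conditions.

a. Problem (1) has a solution, and $f$ is **strongly-f-monotone**: for some $a>0$,
$$[f(x)-f(z)]^t(x-z)\ge a\|f(x)-f(z)\|^2\quad\forall x,z\in K.$$

b. The function $h$ has **condition number at most $\kappa$**: on $K$, its gradient is strongly monotone with a constant $b>0$ and Lipschitz with constant $\kappa b$.

c. The step size is **admissible**: $0<\rho\le2\theta ab$.

As $\theta$ varies, condition (c) covers the range $0<\rho<2ab$ of [11, Table I]. Let

$$W_n(N)=\sup\frac{\|x^{N+1}-x^N\|}{\|x^0-x^{opt}\|}.$$

The supremum is over all data in $\mathbb R^n$ satisfying (a)–(c), all solutions $x^{opt}$, and all starting points $x^0\ne x^{opt}$.

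**The Rate Theorem**

*Some constants $c>0$ and $C>1$, depending only on $\kappa$ and $\theta$, have the following properties for all $N\ge1$.*

**I.** *For $n\ge4$,*
$$W_n(N)\ge c\,N^{-\alpha_n},\qquad \alpha_n=\tfrac12\left(\tfrac23\right)^{\lfloor n/2\rfloor-1}.$$
*The examples, which depend on $N$, have $K=\mathbb R^n$, a linear map $f$, and a $C^\infty$ function $h$.*

**II.** *For $n\ge1$,*
$$W_n(N)\le4\sqrt\kappa\;N^{-1/C^n}.$$

**Remarks:**

1. The *shortest* of the first $N$ steps is $O(N^{-1/2})$ in every dimension (see (13)). In the examples, a very long quiet period ends in a burst of long steps.

2. The exponent is $e^{-\Theta(n)}$ for the orthogonality condition as well. Since $f$ is Lipschitz with constant $1/a$, (2) gives
$$0\le f(x^{N+1})^t(x^{N+1}-x^{opt})\le\left(\tfrac1a+\tfrac{\kappa b}\rho\right)\|x^{N+1}-x^N\|\,\|x^{N+1}-x^{opt}\|.$$
When $K=\mathbb R^n$, we also have
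$$f(x^N)^t(x^N-x^{opt})\ge a\|f(x^N)\|^2\ge a(b/\rho)^2\|x^{N+1}-x^N\|^2.$$

3. By part I, $W_n(N)$ stays bounded away from zero when $n$ is a large multiple of $\log\log N$. By part II, it tends to zero when $n$ is a small multiple of $\log\log N$.

Table I compares these rates.

| Auxiliary functions | Step | Worst-case rate |
|---|---|---|
| quadratic | last | $O(N^{-1/2})$, known |
| condition number $\le\kappa$ | shortest | $O(N^{-1/2})$, known |
| condition number $\le\kappa$ | last | exponent $e^{-\Theta(n)}$, this paper |

*Table I. Step lengths of algorithm (2) under conditions (a)–(c).*

## 3 On slow convergence

Identify $\mathbb R^{2d}$ with $\mathbb C^d$, and call the complex coordinates *modes*. For odd $n$, we add one real coordinate in which $f$ and $x^0$ vanish and $h$ is quadratic.

Each step will rotate mode $q$ through a small angle $\omega_q$ and damp it at a rate of order $\omega_q^2$. The iterates start in the slowest mode. Small resonant ripples in $h$ then pass their energy to faster and faster modes. We borrow the idea of a staged transfer of energy from the cascades of Colliander et al. [7] and Tao [13], but use none of their results.

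### 3.1 A cascade of rotations

Fix integers $m\ge2$, $d\ge2$, $N\ge1$ and a number $A\ge1$. In this section, constants in $O(\cdot)$ depend only on $m$ and $A$. The parameter $\varepsilon>0$ is sufficiently small, with a threshold independent of $d$ and $N$.

Put $\alpha=\frac12(\frac m{m+1})^{d-1}$ and $t_1=N^{-\alpha}$, and define

$$\delta_j=2^{-j-4},\qquad p_j=\lceil2^{m+1}t_j^{-1/m}\rceil,\qquad t_{j+1}=\frac{2^{m+1}t_j}{p_j},\qquad\omega_j=\varepsilon\delta_j^{m+1}t_j.$$

Then $t_{j+1}\le t_j^{1+1/m}\le1$, and so

$$\omega_j=p_j\omega_{j+1},\qquad\omega_jp_j^m=O(\varepsilon\delta_j^{m+1}),\qquad\omega_d\le\varepsilon\delta_dN^{-1/2}.\tag{3}$$

Write $\sigma_j=32A\omega_j/\delta_j$ and $\zeta_j=\omega_j^2/\delta_j^2$. Both $\omega_j$ and $\zeta_j$ decrease with $j$.

Fix smooth functions $\phi_1,\phi_2:\mathbb R\to[0,1]$. Let $\phi_1$ equal 1 on $[5,6]$ and vanish outside $(4,7)$. Let $\phi_2$ vanish on $(-\infty,1]$ and equal 1 on $[2,\infty)$. Define

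$$\chi_j(y)=\phi_1\!\left(\frac{1-\|y\|^2}{\delta_j}\right)\phi_2\!\left(\frac{|y_{j+1}|}{\delta_j}\right),\qquad
\psi(y)=\sum_{j=1}^{d-1}\sigma_j\chi_j(y)\,\mathrm{Im}\!\left[y_j\left(\frac{\bar y_{j+1}}{|y_{j+1}|}\right)^{p_j}\right].$$

The terms are smooth and have disjoint supports. On the support of the $j$th term, $\|y\|\le1$ and $|y_{j+1}|\ge\delta_j$. Its derivatives of order at most $m$ therefore have operator norm $O(\sigma_j(p_j/\delta_j)^m)$. By (3),

$$\|\nabla^s\psi\|=O(\varepsilon),\qquad0\le s\le m.\tag{4}$$

Let $\lambda_q\in(0,1)$ be any numbers with

$$\tfrac12\omega_q^2\le1-\lambda_q^2\le A\omega_q^2.\tag{5}$$

The following sequence will play the role of $\nabla h(x^k)$:

$$y^0=(0,\dots,0,1),\qquad g^k=\nabla\psi(y^k),\qquad y_q^{k+1}=e^{-\mathrm i\omega_q}\left(\lambda_qy_q^k-\mathrm i\sin\omega_q\;g_q^k\right).\tag{6}$$

Let $L_k=1-\|y^k\|^2$ be the energy lost by time $k$. We say that $k$ is in *stage $d$* if $L_k<8\delta_d$, and in *stage $j<d$* if $4\delta_j\le L_k<8\delta_j$.

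**Proposition 3.1:**

*The sequence $L_k$ increases from 0 to 1, and the following statements hold.*

(i) *If $k$ is in stage $j$, then $y_q^k=0$ for $q<j$, and $\sum_q\omega_q|g_q^k|=O(\zeta_j)$.*

(ii) *For some $k^*\ge N$, both $k^*$ and $k^*+1$ are in stage 1, $g^{k^*}=g^{k^*+1}=0$, and $|y_1^{k^*}|\ge1/2$.*

(iii) *If $k\ne l$ and one of these indices is in stage $j<d$, then $\|y^k-y^l\|\ge\omega_{j+1}/32$.*

**Proof:** We show by induction that $\|y^k\|\le1$ and $y_q^k=r_q(k)e^{-\mathrm i\omega_qk}$ with $r_q(k)\ge0$.

At such a point the bracketed expressions in $\psi$ are real, because $\omega_j=p_j\omega_{j+1}$. The derivatives of the cutoffs therefore contribute nothing to the gradient. Hence $g_q^k=\mathrm is_qe^{-\mathrm i\omega_qk}$, where all $s_q$ vanish unless some $\chi=\chi_j(y^k)$ is nonzero. In that case $k$ is in stage $j$, $r_{j+1}>\delta_j$, and the only possibly nonzero values are

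$$s_j=\sigma_j\chi,\qquad s_{j+1}=-\sigma_j\chi\,p_jr_j/r_{j+1}.$$

In particular, $\sum_q\omega_q|s_q|=O(\zeta_j)$. Recursion (6) becomes

$$r_q(k+1)=\lambda_qr_q(k)+s_q\sin\omega_q.\tag{7}$$

The right side is nonnegative. Indeed, if $s_{j+1}<0$, then $r_{j+1}(k+1)\ge\delta_j/2-O(\zeta_j)>0$.

Now square (7) and sum over $q$. The increment $L_{k+1}-L_k$ equals $\sum_q(1-\lambda_q^2)r_q^2$, up to an error that is present only if $\chi\ne0$. This error has size at most

$$2\sigma_j\left|\lambda_j\sin\omega_j-\lambda_{j+1}p_j\sin\omega_{j+1}\right|+O(\zeta_j^2)=O(\sigma_j\omega_j^3+\zeta_j^2)=O(\zeta_j^2).$$

When $\chi\ne0$, the main term is at least $\frac12\omega_{j+1}^2\delta_j^2$. The relative error is thus $O(\omega_j^2p_j^2/\delta_j^6)=O(\varepsilon^2)$, and

$$\tfrac14\sum_q\omega_q^2r_q^2\le L_{k+1}-L_k\le2A\sum_q\omega_q^2r_q^2.\tag{8}$$

This completes the induction and shows that $L_k$ increases to 1. A mode $q<d$ receives nothing before stage $q$, so (i) follows.

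(ii) Up to the end of stage $j$, the increments of $L_k$ are at most $2A\omega_j^2\le\delta_j/2$. For $j<d$, at least $\delta_j/(4A\omega_j^2)$ consecutive indices therefore satisfy $5\delta_j\le L_k\le6\delta_j$.

Suppose that $r_{j+1}\ge2\delta_j$ at all of them. Then $\chi=1$, and each of these steps increases $r_j$ by at least

$$\sigma_j\omega_j/2-A\omega_j^2\ge8A\omega_j^2/\delta_j.$$

The total increase is at least 2, which is impossible. Moreover, $r_{j+1}$ is nonincreasing once $L_k\ge7\delta_{j+1}=3.5\delta_j$. We conclude that

$$L_k\ge6\delta_j\quad\Longrightarrow\quad r_{j+1}(k)\le2\delta_j.\tag{9}$$

Let $k^*$ be the first index with $L_k\ge7\delta_1$. Then $k^*$ and $k^*+1$ are in stage 1, and $g$ vanishes at both. Since $L_{k^*}<1/4$ and $\sum_j4\delta_j^2\le1/192$, (9) gives $r_1(k^*)^2\ge1/2$. In stage $d$ the increments of $L_k$ are at most $2A\varepsilon^2\delta_d/N$, by (3). Hence $k^*\ge N$.

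(iii) Let $k<l$ and suppose that the claim fails. Then $L_l-L_k\le\omega_{j+1}/16$, and so

$$3.5\delta_j\le L_k<8\delta_j,\qquad L_l\le8.5\delta_j.$$

From time $k$ to time $l$, (9) gives $\sum_{q\le j+1}r_q^2\ge1/2$, and $r_{j+1}$ is nonincreasing. At time $k$ the modes $q<j$ vanish.

Put $u=j+1$ if $r_{j+1}(k)\ge1/2$, and $u=j$ otherwise. In either case $r_u(k)\ge1/2$, and $\sum_{q\le u}r_q^2\ge1/4$ from time $k$ to time $l$. Inequality (8) then gives $(l-k)\omega_u^2\le\omega_{j+1}$, so that $(l-k)\omega_u\le1$. Therefore

$$|y_u^k-y_u^l|\ge\tfrac12\sin((l-k)\omega_u)\ge\omega_{j+1}/4,$$

a contradiction. □

Because the points $y^k$ are separated, we can adjust the gradient near each one independently. Put $\varrho_j=\omega_{j+1}/128$ for $j<d$, and $\varrho_d=\varrho_{d-1}$.

**Proposition 3.2:**

*For $k\le k^*+1$, let the vector $c^k$ vanish in stage $d$ and have norm $O(\zeta_j)$ in stage $j$. Then some $C^\infty$ function $h$ satisfies $\|\nabla^2h-I\|=O(\varepsilon)$, equals $\frac12\|x\|^2$ near 0 and for $\|x\|\ge2$, and has*

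$$(\nabla h)^{-1}(y)=y+\nabla\psi(y)+c^k$$

*whenever $k\le k^*+1$ is in stage $j$ and $\|y-y^k\|\le\varrho_j$.*

**Proof:** For each $k\le k^*+1$ in a stage $j<d$, add to $\frac12\|y\|^2+\psi(y)$ the term

$$\left[1-\phi_2(\|y-y^k\|/\varrho_j)\right](c^k)^t(y-y^k).$$

Its Hessian is $O(\zeta_j/\varrho_j)=O(\omega_jp_j/\delta_j^2)=O(\varepsilon)$. By Proposition 3.1(iii), these terms are nonzero on disjoint open balls, and they vanish within $\varrho_d$ of every point of stage $d$. Let $h$ be the convex conjugate of the resulting function. The gradients of the two functions are inverse to each other, which gives the stated properties. □

### 3.2 Proof of part I

Take $d=\lfloor n/2\rfloor$ and $m=2$, so that $\alpha=\alpha_n$. For a parameter $\mu\ge1$, put $A=2\mu$ and $\tau_q=(\mu-1)\tan\omega_q$. Let $\rho=1$ and $f(x)=Mx$, where $M$ multiplies mode $q$ by

$$M_q=e^{-\mathrm i\omega_q}(\tau_q+\mathrm i)\sin\omega_q.$$

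Then $\mathrm{Re}\,M_q=\mu\sin^2\omega_q$ and $|M_q|^2=(1+\tau_q^2)\sin^2\omega_q$. So $f$ is strongly-f-monotone with $a=\mu/(1+\tau_1^2)\ge\mu/2$, and $x^{opt}=0$ is a solution. Furthermore, $1-M_q=\lambda_qe^{-\mathrm i\omega_q}$ with

$$\lambda_q=\cos\omega_q-\tau_q\sin\omega_q,\qquad1-\lambda_q^2=(2\mu-1-\tau_q^2)\sin^2\omega_q.$$

Thus (5) holds. Apply Proposition 3.2 with

$$c_q^k=-\frac{\tau_q}{\tau_q+\mathrm i}\,g_q^k,$$

which has the required size by Proposition 3.1(i). The points $x^k=y^k+g^k+c^k$ satisfy $\nabla h(x^k)=y^k$. Since

$$M_q(g_q^k+c_q^k)=\mathrm ie^{-\mathrm i\omega_q}\sin\omega_q\,g_q^k,$$

recursion (6) reads $y^{k+1}=y^k-Mx^k$. This is algorithm (2).

Choose $\mu=2/\theta$, and choose $\varepsilon$ so small that (b) holds with $b\ge1/2$. Then (c) holds as well. By Proposition 3.1(ii),

$$\|x^{k^*+1}-x^{k^*}\|=\|y^{k^*+1}-y^{k^*}\|\ge\tfrac12\sin\omega_1\ge\omega_1/4.$$

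Start the algorithm at $x^{k^*-N}$, which is nonzero and has norm at most 2. We obtain

$$W_n(N)\ge\omega_1/8=\varepsilon\delta_1^{m+1}N^{-\alpha}/8.\qquad\square\tag{10}$$

### 3.3 Fixed auxiliary functions and the mirror-prox method

The function $h$ above depends on $N$. The next two corollaries remove this dependence. Given $\rho$ and $a$, say that $h$ *admits the exponent $\beta$* if some constant $C'$ gives

$$\|x^{N+1}-x^N\|\le C'N^{-\beta}\|x^0\|$$

for all $N\ge1$, all $x^0$, and all linear maps on $K=\mathbb R^n$ that are strongly-f-monotone with constant $a$.

**Corollary 3.1:**

*Let $n\ge4$, $m\ge2$, $\eta>0$ and $\rho=a=1$. There is a $C^m$ function $h$ such that the derivatives of orders $2,\dots,m$ of $h-\frac12\|x\|^2$ have norm at most $\eta$, and $h$ admits no exponent greater than $\frac12(\frac m{m+1})^{\lfloor n/2\rfloor-1}$.*

**Proof:** Use the map of Section 3.2 with the given $m$ and with $\mu=1$. Then $a=1$ and all $c^k$ vanish. Let $\psi_s$ be the function $\psi$ for the parameters $\varepsilon_s=2^{-ms}\varepsilon$ and $N_s=2^{s^2}$. Let $h$ be the conjugate of

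$$\tfrac12\|y\|^2+\sum_{s\ge1}4^{-s}\psi_s(2^sy).$$

By (4), the series converges in $C^m$ and has $C^m$ norm $O(\varepsilon)$. Differentiating the inverse of the gradient gives the bounds on $h$.

The support of the $s$th term and its scaled trajectory $2^{-s}y^k$, $k\le k^*+1$, lie in the shell $3/4\le4^s\|y\|^2\le1$. These shells are disjoint. Hence the single function $h$ attains the ratio in (10) for every pair $(\varepsilon_s,N_s)$. This ratio is $N_s^{-\alpha-o(1)}$. □

**Corollary 3.2:**

*Fix $n\ge4$, $\kappa>1$ and $0<\rho<2ab$. Give the $C^2$ functions with $bI\preceq\nabla^2h\preceq\kappa bI$ the topology of $C^2$ convergence on compact sets. Then those admitting no exponent greater than $\alpha_n$ contain a dense $G_\delta$ set.*

**Proof:** Let $\mathcal O_l$ be the set of functions that violate the defining bound with $C'=l$ and $\beta=\alpha_n+1/l$. This set is open, since finitely many iterates depend continuously on $h$. By Baire's theorem, it suffices to show that it is dense.

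Given any function in the space, mix it slightly with $\frac14(1+\kappa)b\|x\|^2$, and then cut off its second-order Taylor remainder near 0. The resulting approximation satisfies the Hessian bounds with a positive margin. Near 0 it is quadratic, with some Hessian $G$.

Let $h$, $M$ and $x^k$ be as in Section 3.2, with $\mu\ge\max\{1,2a\kappa b/\rho\}$. Add to the approximation the function

$$s^2\left(h-\tfrac12\|\cdot\|^2\right)(G^{1/2}x/s).$$

The map $\rho^{-1}G^{1/2}MG^{1/2}x$ is strongly-f-monotone with constant $a$. For small $s>0$, it produces the iterates $sG^{-1/2}x^k$. The Hessian changes by $O(\kappa b\varepsilon)$, and the ratio in (10) loses at most a factor $\sqrt\kappa$. Take $\varepsilon$ small and then $N$ large. □

An extragradient step does not remove the difficulty. For $K=\mathbb R^n$ and $\rho=1$, Nemirovski's mirror-prox method [12] is

$$\nabla h(\tilde x^k)=\nabla h(x^k)-f(x^k),\qquad\nabla h(x^{k+1})=\nabla h(x^k)-f(\tilde x^k).\tag{11}$$

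**Proposition 3.3:**

*For every $0<\eta<1$ there is $c>0$ with the following property. For all $n\ge4$ and $N\ge1$, there are a $C^\infty$ function $h$ with $\|\nabla^2h-I\|\le\eta$, a skew-symmetric matrix $M$ with $\|M\|\le\eta$, and a point $x^0\ne0$, such that (11) with $f(x)=Mx$ gives*

$$\|f(x^N)\|\ge cN^{-\alpha_n}\|x^0\|.$$

**Proof:** Take $m=A=2$. Let $M_q=\mathrm i\nu_q$, where $\nu_q=\omega_q+O(\omega_q^3)$ solves $\nu_q/(1-\nu_q^2)=\tan\omega_q$. Then $1-M_q+M_q^2=\lambda_qe^{-\mathrm i\omega_q}$ with $1-\lambda_q^2=\nu_q^2-\nu_q^4$, so (5) holds.

Let $U$ and $V$ multiply mode $q$ by $e^{-\mathrm i\omega_q}$ and $e^{-\mathrm i\omega_q}\sin\omega_q/\nu_q$, respectively. Starting from $c^0=0$, define

$$z^k=g^k+c^k,\qquad\tilde y^k=y^k-M(y^k+z^k),$$
$$\tilde z^k=Mz^k+Vg^k,\qquad c^{k+1}=\tilde z^k-\nabla\psi(\tilde y^k).$$

By (6),

$$y^k-M(\tilde y^k+\tilde z^k)=(I-M+M^2)y^k-MVg^k=y^{k+1}.$$

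In stage $d$, induction gives $z^k=0$, $\|\tilde y^k\|\ge\|y^k\|$ and $c^{k+1}=0$.

In any stage $j$, Proposition 3.1(i) shows that the vectors

$$Mg^k,\quad(U-I)g^k,\quad(V-I)g^k,\quad(I-M-U)y^k,\quad y^{k+1}-Uy^k$$

are $O(\zeta_j)$. Since $\psi$ is invariant under $U$, we have $\nabla\psi(Uy^k)=Ug^k$. Using (4) and $\|M\|=O(\varepsilon)$, we find that $\|\tilde y^k-Uy^k\|$ and $\|c^{k+1}\|$ are both at most $O(\zeta_j)+O(\varepsilon)\|c^k\|$.

The numbers $\zeta_j$ and $\varrho_j$ do not decrease as the stages pass. Induction therefore gives $\|c^k\|=O(\zeta_j)$ and $\|\tilde y^k-y^{k+1}\|=O(\zeta_j)\le\varrho_j$.

With $h$ from Proposition 3.2, the points $x^k=y^k+z^k$ and $\tilde x^k=\tilde y^k+\tilde z^k$ thus satisfy (11). Finally,

$$\|Mx^{k^*}\|\ge\nu_1\left(\tfrac12-\|c^{k^*}\|\right)\ge\omega_1/4.$$

Start at $x^{k^*-N}$, as before. □

## 4 On convergence in a fixed dimension

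The proof of part II uses three familiar ideas. Means of iterates are approximate solutions (as in [12]). Pigeonhole arguments make Fejér monotonicity quantitative [10]. Fejér monotonicity with respect to a ball bounds the length of a sequence [2, Chapter 5]. We combine them to show that a long final step requires a new independent direction on each of many time scales.

### 4.1 Some basic inequalities

By rescaling $h$ and $f$, assume that $b=\rho=1$. Then $1/(4a)\le\theta/2$. On $K$, the Bregman distance $D(z,x)=h(z)-h(x)-\nabla h(x)^t(z-x)$ lies between $\frac12\|z-x\|^2$ and $\frac\kappa2\|z-x\|^2$.

Put $\Delta_k=x^{k+1}-x^k$ and $v^k=\nabla h(x^k)-\nabla h(x^{k+1})$. The decrease of the potential centered at $z$ is

$$G_k(z)=D(z,x^k)-D(z,x^{k+1})=D(x^{k+1},x^k)+(v^k)^t(x^{k+1}-z).$$

It is affine in $z$, and (2) gives

$$G_k(z)\ge\tfrac12\|\Delta_k\|^2+f(x^k)^t(x^{k+1}-z)\quad\forall z\in K.\tag{12}$$

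For all vectors $w$ and $\Delta$, we have $a\|w\|^2+w^t\Delta\ge-\frac\theta2\|\Delta\|^2$. Together with (1), (12) and condition (a), this yields

$$G_k(x^{opt})\ge\tfrac{1-\theta}2\|\Delta_k\|^2,\tag{13}$$

$$G_k(x^{l+1})+G_l(x^{k+1})\ge\tfrac12\|\Delta_k\|^2+\tfrac12\|\Delta_l\|^2-\tfrac\theta2\|\Delta_k-\Delta_l\|^2.\tag{14}$$

By (13), the set of iterates has diameter at most $2\sqrt\kappa\|x^0-x^{opt}\|$.

A *block* $B$ is a finite set of consecutive indices. Its *mean* is $\bar x_B=|B|^{-1}\sum_{l\in B}x^{l+1}$. Let $C_0=3\kappa/(1-\theta)^2$.

**Lemma 4.1:**

*Suppose that the points $x^l,x^{l+1}$, $l\in B\cup\{k\}$, form a set of diameter at most $r$. Then*

(i) $\sum_{l\in B}\|\Delta_l\|^2\le C_0r^2$;

(ii) $G_k(x^{l+1})\ge-C_0r\|\Delta_l\|$ *for* $l\in B$;

(iii) $G_k(\bar x_B)\ge-C_0r^2/|B|$.

**Proof:** Let $\Sigma$ be the sum in (i). Sum (14) over all ordered pairs of indices in $B$. The left side telescopes to at most $\kappa r^2|B|$. The right side is at least $(1-\theta)|B|\Sigma$. So $\Sigma\le\kappa r^2/(1-\theta)$, which proves (i).

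Minimizing the right side of (14) over $\Delta_k$ shows that

$$G_k(x^{l+1})\ge-G_l(x^{k+1})-\|\Delta_l\|^2/(1-\theta).$$

Statement (ii) follows because $G_l(x^{k+1})\le\frac32\kappa r\|\Delta_l\|$. For (iii), average over $l\in B$, and use the bound on $\Sigma$ together with $\sum_{l\in B}G_l(x^{k+1})\le\frac\kappa2r^2$. □

### 4.2 Proof of part II

Assume that $\Delta_N\ne0$. For $1\le T\le N+1$, let $J(T)=\{N+1-T,\dots,N\}$, and let $r(T)$ be the diameter of $\{x^{N+1-T},\dots,x^{N+1}\}$. Put $R=r(N+1)$, and define the integer $\nu\ge1$ by

$$2^{\nu-1}\le R/\|\Delta_N\|<2^\nu.$$

We use the constants $\gamma=1/(20\sqrt\kappa)$ and

$$P=\lfloor(1+2/\gamma)^n\rfloor+1,\qquad Q=1+\lceil64nC_0\gamma^{-2}(1+\kappa\gamma^{-2})^n\rceil,\qquad Z=Q^{2P\nu}.$$

**Proposition 4.1:**

*Let $T$ be a positive integer with $ZT\le N+1$. For some integer $S\in[T,ZT]$, the set $J(S)$ contains $Q-1$ disjoint blocks, each containing indices $l<l'$ with*

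$$\|x^{l'+1}-x^{l+1}\|\ge\gamma r(S),\qquad\|\Delta_l\|,\ \|\Delta_{l'}\|\le R/\sqrt T.$$

**Proof:** Since $r(ZT)/r(T)<2^\nu$, some $T_0=Q^{2Ps}T$ with $0\le s<\nu$ satisfies $r(Q^{2P}T_0)<2r(T_0)$. Put $T_i=Q^{2i}T_0$, $S=T_P$ and $r=r(S)$.

For $0\le i<P$, divide $J(T_{i+1})$ into $Q$ blocks of length $QT_i$, and discard the last one. Call an index $l$ of a remaining block $B$ *slow* if $\|\Delta_l\|^2\le C_0r^2/(\gamma|B|)$. A slow index has $\|\Delta_l\|\le R/\sqrt T$. By Lemma 4.1(i), at most a fraction $\gamma$ of the indices in $B$ are not slow.

Suppose that the proposition fails. Then for each $i$, some remaining block $B_i$ has all its slow points $x^{l+1}$ within $\gamma r$ of one another. Its mean $\bar x_i$ is within $2\gamma r$ of each of them.

The $P$ means lie in a ball of radius $r$. Comparing volumes shows that $\|\bar x_i-\bar x_{i'}\|\le\gamma r$ for some $i'<i$. Let $l$ be a slow index of $B_{i'}$. Then $\|x^{l+1}-\bar x_i\|\le3\gamma r$ and $N-l\le T_i$. By Lemma 4.1(iii), for $l+1\le k\le N+1$,

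$$\tfrac12\|x^k-\bar x_i\|^2\le D(\bar x_i,x^{l+1})+T_i\frac{C_0r^2}{QT_i}\le\left(\tfrac92\kappa\gamma^2+\frac{C_0}Q\right)r^2\le\frac{r^2}{32}.$$

Because we discarded the last block, $l+1\le N+1-T_0$. Thus $r(T_0)\le r/2$, a contradiction. □

Now suppose that $N\ge Z^{2^{n+2}}$. We will construct $n+1$ linearly independent vectors in $\mathbb R^n$.

For $j=0,\dots,n$, apply Proposition 4.1 with $T^{(j)}=Z^{4(2^{n-j}-1)}$. Let $S_j$ be the resulting integer, and let $r_j=r(S_j)$. For $i<j$, we have $\sqrt{T^{(i)}}\ge Z^2T^{(j)}\ge ZS_j$. Also $r_j\ge\|\Delta_N\|\ge R/Z$. Therefore

$$S_j\le S_i,\qquad r_j\le r_i,\qquad R/\sqrt{T^{(i)}}\le r_j/S_j.\tag{15}$$

For $j=0,\dots,n$ in turn, we select one of the $Q-1$ pairs $(q_j,q_j')=(x^{l+1},x^{l'+1})$ that the proposition provides, and put

$$u_j=\frac{q_j'-q_j}{r_j},\qquad w_j=\frac{\nabla h(q_j')-\nabla h(q_j)}{r_j}.$$

Every choice gives $\|u_j\|\le1$, $\|w_j\|\le\kappa$ and $w_j^tu_j\ge\gamma^2$. We claim that some choice also gives

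$$\sum_{i<j}|w_j^tu_i|\le\xi:=\frac{10nC_0}{Q-1}.\tag{16}$$

Fix $i<j$. Let $\bar x$ be the mean of $J(S_j)$ and let $s=r_j/r_i$. Define two points of $K$ by

$$z=(1-s)\bar x+sq_i,\qquad z'=(1-s)\bar x+sq_i'.$$

For $k\in J(S_j)$, Lemma 4.1(ii), Lemma 4.1(iii) and (15) give

$$G_k(z)\ge-\frac{C_0r_j^2}{S_j}-sC_0r_i\frac{r_j}{S_j}=-\frac{2C_0r_j^2}{S_j}.$$

Furthermore, $\|z-x^{N+1-S_j}\|\le2r_j$, so the sum of $G_k(z)$ over $J(S_j)$ telescopes to at most $2\kappa r_j^2\le C_0r_j^2$. Consequently,

$$\sum_{k\in J(S_j)}|G_k(z)|\le5C_0r_j^2.$$

The same bound holds for $z'$. Since $G_k(z)-G_k(z')=r_j(v^k)^tu_i$, we obtain

$$\sum_{k\in J(S_j)}\ \sum_{i<j}|(v^k)^tu_i|\le10nC_0r_j.$$

One of the $Q-1$ disjoint blocks contributes at most $\xi r_j$ to this sum. For its pair, $r_jw_j=-\sum_{k=l+1}^{l'}v^k$, and (16) follows.

Suppose that $\sum_{i=0}^nc_iu_i=0$ with $\max_i|c_i|=1$. Taking the inner product with $w_j$ gives

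$$\gamma^2|c_j|\le\xi+\kappa\sum_{i>j}|c_i|.$$

Backward induction yields $|c_j|\le\xi\gamma^{-2}(1+\kappa\gamma^{-2})^{n-j}<1$ for every $j$, which contradicts the normalization. So $u_0,\dots,u_n$ are linearly independent, which is impossible in $\mathbb R^n$.

We conclude that

$$\log_2N<2^{n+3}P\nu\log_2Q\le\nu C^n$$

for a constant $C$ depending only on $\kappa$ and $\theta$. Hence

$$\|\Delta_N\|\le2^{1-\nu}R\le4\sqrt\kappa\,\|x^0-x^{opt}\|\,N^{-1/C^n}.\qquad\square$$

**Remark:**

The two parts of the Rate Theorem have different bases in the exponential, and we have not determined the exact exponent. We also leave open whether the exponent $1/2$ holds in dimensions two and three. The lower bounds concern worst-case and generic auxiliary functions, so a particular nonquadratic $h$ may still have a better rate.
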